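# The Price of Independent Noise in Set Cover and Spherical Sketching

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A spherical sketch represents $n$ cells by a few centers whose neighborhoods cover the data. We determine how many centers are needed when the neighborhoods are noisy. Suppose that $k$ neighborhoods cover all cells, and that each membership is observed once, independently, with known false-positive rate $p\le 1/4$ and false-negative rate $q\le 1/2$. Put $\kappa=pk/\ln^3 n$. For large $n$ and $1/\beta\le k\le(1-\beta)n^{1/5}$, covering an expected fraction $\beta$ of the cells takes, in the worst case,

$$\Theta\!\left(\beta k+\frac{\kappa k\,\beta^3}{(1-\beta)^2}\right)$$

centers, provided that $\beta\le0.99$ or $\kappa$ exceeds an absolute constant. A polynomial-time algorithm attains this bound for every set system with at most $n$ sets. The lower bound holds regardless of running time, and even for high-dimensional Euclidean data. For $k\le n^{1/5}/2$, the best coverage achievable with $k$ centers is therefore $\Theta(\min\{1,\ln n/(pk)^{1/3}\})$. For weaker noise, we locate, up to a constant in the exponent, the rarity beyond which cells become expensive to cover.

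## INTRODUCTION

Geometric sketching summarizes a single-cell dataset by a subset that has a representative near every cell, so that rare states survive subsampling (Hie et al., 2019). Sphetcher (Do et al., 2020) computes such a subset by greedy set cover. If $k$ spheres of radius $L$ cover the data, it finds $O(k\ln n)$ spheres of that radius which do so too. Measured neighborhoods contain errors, and Do et al. (2020, Theorem 3) show that the guarantee survives if every step gains, in expectation, a constant fraction of the best true gain. They do not determine when noisy data allow such a step, or what can be achieved when they do not.

The closest earlier results concern regimes in which coverage can still be estimated. Liu et al. (2023) study greedy selection from randomly flipped incidences for privacy-preserving seeding, with guarantees that apply once the number of elements is large enough in terms of $k$ and the noise. Estimating the coverage of $k$ *given* sets is an instance of population recovery. Under symmetric flips and at constant accuracy, it takes $\exp(\Theta((pk)^{1/3}))$ elements (De et al., 2017; Polyanskiy et al., 2017). These bounds identify the scale $pk\approx\ln^3n$ at which estimation fails. They leave selection open, since an algorithm may use extra sets and need not know how good its answer is.

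Work on noisy $k$-center allows a constant-factor loss in radius and relies on repeated measurements (Jali et al., 2020), large clusters (Addanki et al., 2021), or some exact distances (Bateni et al., 2023; Friggstad et al., 2026). Hassidim and Singer (2017) perturb the values of a submodular function rather than the incidences that define it.

Here, we give matching upper and lower bounds for selection under independent flips of known rates, in the range of parameters stated in the Summary. The algorithm optimizes a smoothed objective that remains estimable after coverage itself has ceased to be. The lower bound hides the optimal cover among decoys from which it is statistically indistinguishable.

Several of our tools have precedents. Auxiliary objectives that reward repeated coverage were used by Filmus and Ward (2012). Chebyshev polynomials enter the approximation of unions in Linial and Nisan (1990) and moment-matching lower bounds in Wu and Yang (2019). Our small-error polynomial follows the scheme of Buhrman et al. (1999), and complex-analytic estimates are central to the population recovery papers above.

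## RESULTS

Throughout, we use the noise model of the Summary and take $n$ sufficiently large. Coverage refers to the true neighborhoods and is measured in expectation. Formal statements and proofs are given in Transparent Methods.

### Overview of the Smoothed Greedy Algorithm

Ordinary greedy selection gives a cell weight one while it is uncovered and weight zero afterwards. With $T$ selected centers, however, the observed number of centers near a cell fluctuates by about $\sqrt{pT}$, which obscures this distinction.

We instead let the weight decay over roughly $\sqrt{pT/\ln^3n}$ coverings. This weight has an unbiased estimator with second moment $O(n^{0.05})$, so its sum over the cells can be estimated accurately. Greedy steps then either cover most cells or cover some cells many times. In the second case, a random subset of the selected centers retains much of the coverage.

### Noise Can Make the Sketch Size Quadratic

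Let $B(\beta)$ be the smallest number of centers that guarantees expected coverage $\beta n$. If $1/\beta\le k\le(1-\beta)n^{1/5}$, and either $\beta\le0.99$ or $\kappa$ is sufficiently large, then

$$B(\beta)=\Theta\!\left(\beta k+\frac{pk^2}{\ln^3n}\cdot\frac{\beta^3}{(1-\beta)^2}\right)$$

(Theorem 3). At a constant false-positive rate, covering even half of the cells thus takes $\Theta(k+k^2/\ln^3n)$ centers. The false-negative rate affects only the constants.

For maximum coverage with $k\le n^{1/5}/2$ sets, the optimal approximation ratio is $\Theta(\min\{1,\kappa^{-1/3}\})$, allowing an additive loss of $n^{0.94}$ (Corollary 1). The classical ratio $1-1/e$ is recovered as $\kappa\to0$ and $n\to\infty$.

### Weak Noise Sets a Critical Rarity

Now let $\kappa$ be bounded, and suppose that we may miss only a fraction $\delta\le1/2$ of the cells, where $k\le\delta n^{1/5}$. If $\delta\ge n^{-c}$ for a small constant $c$, there is a transition at

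$$\ln(1/\delta)=\Theta\big(\kappa^{-1/2}\big).$$

On one side, $k$ centers suffice given unlimited computation. On the other, at least $k/\delta$ are necessary (Theorem 4).

These bounds limit the reach of the perturbation guarantee of Do et al. (2020). Under its hypothesis, $O(k\ln(1/\delta))$ steps leave an expected fraction at most $\delta$ uncovered. But if $k\le n^{1/10}$ and $pk$ exceeds a large constant times $\ln n$, Theorems 3 and 4 with $\delta=n^{-1/10}$ require $kn^{1/10}$ centers. In this range, no selection rule based on the noisy data can satisfy that hypothesis on all inputs.

### A Slightly Larger Radius Does Not Help

The lower bounds persist if cells count as covered at any distance below $2L$ in general metrics, or below $\sqrt2L$ in Euclidean spaces of unrestricted dimension. Both constants are best possible (Theorem 5). For general metrics, the lower bounds also apply to independent Gaussian errors in the distances.

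## DISCUSSION

The quantity that governs all of these results is $pk$, roughly the number of optimal centers that a cell is falsely reported to be near. In the range studied, a sketch of size $O(k)$ can cover a constant fraction of the data exactly when $pk=O(\ln^3n)$. Beyond this point, the size needed for a fixed coverage grows in proportion to $pk^2/\ln^3 n$. Failure of coverage estimation therefore has a polynomial price, and an efficient algorithm pays no more than is unavoidable. Rare cells are lost at much lower noise levels than the bulk of the data.

### Limitations of the Study

The results are asymptotic and worst-case. The constants are large, and no experiments were performed. The algorithm requires independent errors with known uniform rates, whereas errors in sequencing data are correlated and depend on distance. We do not determine the answer for $k>(1-\beta)n^{1/5}$. In the weak-noise regime, our polynomial-time guarantee of $O(k\ln(1/\delta))$ centers reaches only $\ln(1/\delta)$ of order $\kappa^{-1/3}$. Reaching order $\kappa^{-1/2}$ uses exhaustive search, and we do not know whether this gap is inherent.

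## TRANSPARENT METHODS

### Set cover with noisy incidences

A set system is a matrix $A\in\{0,1\}^{n\times n}$ whose rows are elements and whose columns are sets. Systems with fewer sets are padded with empty columns. For a set $S$ of columns, let

$$N_i(S)=\sum_{j\in S}A_{ij},\qquad \operatorname{cov}(S)=|\{i:N_i(S)\ge1\}|,\qquad \mathrm{OPT}_k=\max_{|S|=k}\operatorname{cov}(S).$$

We call $A$ *$k$-coverable* if $\mathrm{OPT}_k=n$. An algorithm knows the parameters and sees a binary matrix $Y$ with independent entries, where

$$\Pr(Y_{ij}=1\mid A_{ij}=0)=p\in(0,\tfrac14],\qquad \Pr(Y_{ij}=0\mid A_{ij}=1)=q\in[0,\tfrac12].$$

For $\beta\in(0,1)$, let $B(\beta)$ be the least $B$ such that some randomized algorithm, of any running time, outputs at most $B$ columns with $\mathbb E\operatorname{cov}\ge\beta n$ on every $k$-coverable matrix. A partition into $k$ nearly equal sets shows that

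$$B(\beta)\ge\beta k/2. \tag{1}$$

In the *metric version*, $A_{ij}=1$ exactly when $\operatorname{dist}(x_i,x_j)\le L$, and there is one independent observation per unordered pair.

We write $\kappa=pk/\ln^3n$ and assume that $k\ge2$ and that $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Running time counts arithmetic operations.

### A smoothed coverage function

Fix a number of rounds $T\le n^{0.41}$ and set

$$\Delta=\Big\lfloor\frac{\ln n}{140}\Big\rfloor,\qquad \lambda=\min\Big\{\frac1{3\Delta},\frac1{4\sqrt{pT\Delta}}\Big\},\qquad u_N=(1-\lambda)^N.$$

The weights will decay on the scale

$$M=\frac1{\lambda\Delta^2}\le C\Big(\frac1{\ln n}+\sqrt{\kappa T/k}\Big). \tag{2}$$

**Lemma 1.** *There is an explicit polynomial $J$ of degree at most $\Delta$, with $J(1)=1$ and $0\le J\le1$ on $[0,1]$, such that $W=\sum_{N\ge1}J(u_N)$ satisfies $W\le324M$. If $M\le1/324$, then also $W\le e^{-1/(324M)}$.*

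*Proof.* Let $\mathsf T_d$ and $\mathsf U_d$ be the Chebyshev polynomials of the first and second kind. The function

$$K_d(u)=u\,\big(\mathsf U_{d-1}(\sqrt u)/d\big)^4$$

is a polynomial of degree $2d-1$ with $K_d(1)=1$. Since $\mathsf U_{d-1}(\cos\phi)=\sin(d\phi)/\sin\phi$, we have $0\le K_d(u)\le\min\{1,\,u/(d^4(1-u)^2)\}$ on $[0,1]$. For $u=e^{-x}$,

$$\frac{u}{(1-u)^2}=\frac1{4\sinh^2(x/2)}\le \frac1{x^2}.$$

Hence

$$K_d(u_N)\le\min\{1,(\lambda d^2N)^{-2}\}. \tag{3}$$

If $M>1/324$, take $J=K_d$ with $d=\lceil\Delta/2\rceil$. Comparing the sum of (3) with an integral gives $W\le2/(\lambda d^2)\le8M$.

Otherwise let $h=\lfloor1/(324M)\rfloor\ge1$, and note that $h\lambda\le1$. For $1\le l\le h$, put

$$d_l=\Big\lceil\frac2{\sqrt{\lambda l}}\Big\rceil\le\frac3{\sqrt{\lambda l}},\qquad \eta_l=\frac{1-\cos(\pi/2d_l)}{1-u_l}.$$

Then $\eta_l\le1$, because $1-\cos(\pi/2d_l)\le\pi^2\lambda l/32\le\lambda l/2\le1-u_l$. Define

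$$J(u)=K_{d_h}(u)^h\prod_{l=1}^h\mathsf T_{d_l}\big(1-\eta_l(1-u)\big)^2.$$

This polynomial maps $[0,1]$ into $[0,1]$, equals $1$ at $1$, and vanishes at $u_1,\dots,u_h$. Its degree is at most $2hd_h+2\sum_ld_l\le18\sqrt{h/\lambda}\le\Delta$. By (3) and $h\ge1/(648M)$,

$$W\le\sum_{N>h}\Big(\frac h{4N}\Big)^{2h}\le16^{-h}\le e^{-1/(324M)}\le324M.\qquad\square$$

Our objective and its marginal gains, for $j\notin S$, are

$$\Phi(S)=\sum_i\ \sum_{0\le r<N_i(S)}J(u_r),\qquad g(S,j)=\Phi(S\cup\{j\})-\Phi(S)=\sum_iA_{ij}J(u_{N_i(S)}).$$

Lemma 1 implies

$$\operatorname{cov}(S)\le\Phi(S)\le\sum_i\min\{N_i(S),1+W\}\le(1+W)\operatorname{cov}(S). \tag{4}$$

### Estimating marginal gains

Write $J(u)=\sum_rc_ru^r$ and $\hat A_{ij}=(Y_{ij}-p)/(1-p-q)$. Define

$$Z_i(S,j)=\hat A_{ij}\sum_{r=0}^{\Delta}c_r\prod_{l\in S}\big(1-(1-u_r)\hat A_{il}\big).$$

Let $V=5n^{0.05}$, $\ell=(T+3)\ln n$ and $\tau=\sqrt{nV/\ell}$. The estimate $\hat g(S,j)$ is the sum, over $i\notin S\cup\{j\}$, of the values $Z_i(S,j)$ clipped to $[-\tau,\tau]$. Omitting these few rows makes the summands independent in the metric version as well.

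**Lemma 2.** *With probability at least $1-1/n$, we have $|\hat g(S,j)-g(S,j)|\le n^{0.74}/2$ simultaneously for all $|S|<T$ and $j\notin S$.*

*Proof.* We have $\mathbb E\hat A_{il}=A_{il}$ and $u_r^N=u_N^r$. Independence within a row therefore gives $\mathbb EZ_i=A_{ij}J(u_{N_i(S)})$.

The variance of $\hat A_{il}$ is at most $16p$ if $A_{il}=0$, and at most $4$ if $A_{il}=1$. Put $\gamma=1-u_r\le\lambda\Delta\le1/3$. Then

$$\mathbb E(1-\gamma\hat A_{il})^2\le\begin{cases}1+16p\gamma^2\le e^{\Delta/T}&\text{if }A_{il}=0,\\ (1-\gamma)^2+4\gamma^2\le1&\text{if }A_{il}=1.\end{cases}$$

So each product in $Z_i$ has second moment at most $e^\Delta$.

Bernstein's growth inequality states that a polynomial of degree at most $\Delta$, bounded by $1$ on $[-1,1]$, has modulus at most $(|y|+|y^2-1|^{1/2})^\Delta$ at $y\in\mathbb C$. With $y=2u-1$, this gives $|J(u)|\le7^\Delta$ on the unit circle. Thus $\sum_r|c_r|\le(\Delta+1)7^\Delta\le14^\Delta$. Since $\mathbb E\hat A_{ij}^2\le5$, Minkowski's inequality yields

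$$\mathbb EZ_i^2\le5\cdot196^\Delta e^\Delta\le5e^{7\Delta}\le V.$$

Clipping changes the mean of the sum by at most $nV/\tau=\sqrt{nV\ell}$. By Bernstein's concentration inequality, the clipped sum is within $\sqrt{2nV\ell}+4\tau\ell/3$ of its mean, except with probability $2e^{-\ell}$. The omitted rows contribute at most $T$ to $g$. The total error is thus at most $4\sqrt{nV\ell}+T\le n^{0.74}/2$. A union bound over at most $2n^T$ pairs $(S,j)$ completes the proof. $\square$

### The smoothed greedy algorithm

> **Algorithm 1: Smoothed greedy selection**
>
> **Input:** Observations $Y$, a number of rounds $T$, and a budget $B\le T$.
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,\dots,T-1$, obtain $S_{t+1}$ by adding a column $j\notin S_t$ that maximizes $\hat g(S_t,j)$.
>
> **Output:** $S_T$ if $B=T$. Otherwise, $B$ independent uniform draws from $S_T$.

By maintaining the products in $Z_i$, the algorithm runs in time $O(Tn^2)$. The next theorem describes three ways to use it.

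**Theorem 1.** *Let $k\le n^{1/5}$ and $\Lambda=\max\{0,\mathrm{OPT}_k-kn^{0.74}\}$.*

*(a) If $B=T\le n^{0.41}$, then with probability at least $1-1/n$ the output covers at least $(1-e^{-T/k})\Lambda/(1+W)$ rows.*

*(b) Let $1\le B\le k^2$, $b=B/k$ and $T=\lceil k\max\{b,(b^2\kappa)^{1/3}\}\rceil$. The expected coverage is at least $c\min\{1,b,(b/\kappa)^{1/3}\}\Lambda$.*

*(c) Let $A$ be $k$-coverable, $\delta\in(0,1)$ and $k\le\delta n^{1/5}$. For $B=T=\lceil C(k/\delta+\kappa k/\delta^2)\rceil$, the expected coverage is at least $(1-\delta)n$.*

*Proof.* Since $\kappa\le k$, we have $T\le n^{0.41}$ in all three cases. Assume the event of Lemma 2. A row covered by an optimal $k$-set but not by $S_t$ has weight $J(1)=1$ and lies in an optimal column outside $S_t$. Averaging over these columns, and allowing for the estimation error, gives

$$\Phi(S_{t+1})-\Phi(S_t)\ge\frac{\Lambda-\operatorname{cov}(S_t)}k. \tag{5}$$

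When the right side is nonpositive, (5) holds because gains are nonnegative.

(a) Substitute $\operatorname{cov}\le\Phi$ in (5) and iterate. This gives $\Phi(S_T)\ge(1-e^{-T/k})\Lambda$, and (4) gives the claim.

(b) Given $S_T$, the output covers row $i$ with probability at least $\frac12\min\{1,BN_i(S_T)/T\}$. If $\operatorname{cov}(S_T)\ge\Lambda/2$, the expected coverage is therefore at least $B\Lambda/(4T)$.

Otherwise (5) gives $\Phi(S_T)\ge T\Lambda/(2k)$. We combine this with (4) and the inequality

$$\min\{1,BN/T\}\ge\min\Big\{\frac BT,\frac1{1+W}\Big\}\min\{N,1+W\}.$$

In either case, the expected coverage is at least

$$\frac\Lambda4\min\Big\{\frac BT,\ b,\ \frac{T/k}{1+W}\Big\}.$$

Our choice of $T$ ensures $B/T\ge\frac12\min\{1,(b/\kappa)^{1/3}\}$. By (2) and Lemma 1,

$$\frac{T/k}{1+W}\ge c\min\Big\{\frac Tk,\sqrt{\frac T{k\kappa}}\Big\}\ge c\min\{b,(b/\kappa)^{1/3}\}.$$

The failure probability in Lemma 2 changes only the constant.

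(c) Here $\Lambda\ge(1-\delta/4)n$. If $\operatorname{cov}(S_T)<(1-\delta/2)n$, every step gains at least $\delta n/(4k)$. By (4) and (2),

$$\frac{T\delta}{4k}\le1+W=O\big(1+\sqrt{\kappa T/k}\big).$$

This forces $T=O(k/\delta+\kappa k/\delta^2)$, a contradiction when $C$ is large enough. Hence the expected coverage is at least $(1-1/n)(1-\delta/2)n\ge(1-\delta)n$. $\square$

### Cancelling a membership under noise

The lower bounds use only one property of the noise. Let $\mu_0,\mu_1$ be the laws of an observation when the true entry is $0$ or $1$. We need

$$\chi^2(\mu_1\|\mu_0)=\mathbb E_{\mu_0}\Big(\frac{d\mu_1}{d\mu_0}-1\Big)^2\le\frac1p. \tag{6}$$

For flips, the left side is $(1-p-q)^2/(p(1-p))$, so (6) holds.

Let $\mathcal N$ be the linear map from a measure on binary vectors to the measure of their noisy observations. We write $\|\cdot\|$ for the $L^1$ norm of a signed or complex measure. It is multiplicative under tensor products.

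On a block of $s$ coordinates, let $\sigma$ be the uniform distribution on vectors with exactly one $1$. Let $\pi_z$ be the product Bernoulli$(z)$ measure, regarded as a polynomial in $z\in\mathbb C$. Thus $\pi_0$ is the point mass at $\mathbf0$. Put $\bar\pi_z=(\pi_z+\pi_0)/2$.

**Lemma 3.** *Let $s\ge D\ge1$ and $G\ge1$ be integers, and let $\bar\omega=\sqrt{512GD^3/(ps)}$. There are $\theta_0,\dots,\theta_D\in(0,1]$ and real $b_0,\dots,b_D$ with $\sum_r|b_r|\le\bar\omega$ such that the signed measure*

$$\nu=(\sigma-\pi_0)\otimes\pi_0^{\otimes(G-1)}-\sum_rb_r(\pi_{\theta_r}-\pi_0)\otimes\bar\pi_{\theta_r}^{\otimes(G-1)}$$

*satisfies $\|\mathcal N\nu\|\le\bar\omega e^{-D/3}$.*

*Proof.* Set $R=\sqrt{2pD/(Gs)}$ and $\theta_*=R/(8D^2)$, so that $\bar\omega=4/(s\theta_*)$. Take the nodes

$$\theta_r=\theta_*\Big(1+\frac{D^2}2\big(1-\cos(r\pi/D)\big)\Big)\in[\theta_*,R/4]\subset(0,1].$$

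Let $a_r$ be the Lagrange weights with $P(0)=\sum_ra_rP(\theta_r)$ for all polynomials $P$ of degree at most $D$. The affine map that sends $\theta_r$ to $\cos(r\pi/D)$ sends $0$ to $1+2/D^2$. The weight $a_r$ has sign $(-1)^r=\mathsf T_D(\cos(r\pi/D))$. Since $1+2/D^2\le\cosh(2/D)$,

$$\sum_r|a_r|=\mathsf T_D(1+2/D^2)\le\cosh2<4.$$

Put $b_r=a_r/(s\theta_r)$. Then $\sum_r|b_r|\le\bar\omega$.

Consider the measure-valued polynomial

$$f(z)=\mathcal N\Big[\frac{\pi_z-\pi_0}{sz}\otimes\bar\pi_z^{\otimes(G-1)}\Big].$$

The derivative of $\pi_z$ at $0$ is $s(\sigma-\pi_0)$. Therefore $\mathcal N\nu=f(0)-\sum_ra_rf(\theta_r)$.

By Cauchy–Schwarz and (6),

$$\|\mu_0+z(\mu_1-\mu_0)\|\le(1+|z|^2/p)^{1/2}.$$

It follows that $\mathcal N\pi_z$ and $\mathcal N\bar\pi_z$ have norm at most $e^{s|z|^2/(2p)}$. Hence $\|f(z)\|\le2e^D/(sR)$ on $|z|=R$. By Cauchy's estimate, the coefficient of $z^l$ in $f$ has norm at most $2e^D/(sR^{l+1})$. The terms of degree at most $D$ cancel in $\mathcal N\nu$, so

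$$\|\mathcal N\nu\|\le4\cdot\frac{2e^D}{sR}\sum_{l>D}4^{-l}=\frac{\bar\omega}{12D^2}\Big(\frac e4\Big)^D\le\bar\omega e^{-D/3}.\qquad\square$$

From now on, fix

$$s=\lfloor k/2\rfloor,\qquad D=\lceil9\ln n\rceil,\qquad\Gamma=\frac{ps}{512D^3}=\Theta(\kappa).$$

The condition $\Gamma\ge64/D^2$ used below implies $s\ge D$. The next lemma provides a block of columns that covers designated rows without revealing which rows they are.

**Lemma 4.** *If $\Gamma\ge64/D^2$, there are distributions $Q^0,Q^1$ on $\{0,1\}^s$ such that*

$$Q^1(\mathbf0)=0,\qquad\|\mathcal NQ^0-\mathcal NQ^1\|\le n^{-3},\qquad\alpha:=Q^0(\mathbf0)\ge6^{-\lceil8/\sqrt\Gamma\rceil}.$$

*If $\Gamma\ge4$, then moreover $\alpha\ge1-\Gamma^{-1/2}$.*

*Proof.* Take $h=1$ if $\Gamma\ge4$, and $h=\lceil8/\sqrt\Gamma\rceil\le D$ otherwise. Apply Lemma 3 with $G=1$, block length $s'=\lfloor s/h\rfloor$ and degree $D'=\lceil D/h\rceil$. In the first case $\bar\omega=\Gamma^{-1/2}$. In the second, $s'\ge s/(2h)$ and $D'\le2D/h$ give $\bar\omega^2\le16/(\Gamma h^2)$. In both cases $\bar\omega\le1/2$, which also ensures $s'\ge D'$.

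The resulting $\nu$ differs from $\sigma-\pi_0$ by a measure of total mass zero whose positive and negative parts each have mass at most $\bar\omega$. Consequently $\nu(\mathbf0)\le-(1-\bar\omega)$ and $\|\nu\|\le3$. Also, the negative part of $\nu$ has mass at most $\bar\omega$ outside $\mathbf0$.

Let $\xi=\pm\nu^{\otimes h}$, padded with zero coordinates to length $s$, with the sign chosen so that $\xi(\mathbf0)<0$. Its total mass is zero, so its positive and negative parts have a common mass $Z$. We have $2^{-h}\le|\xi(\mathbf0)|\le Z\le3^h$.

Set $Q^1=\xi^+/Z$ and $Q^0=\xi^-/Z$. Then $Q^1(\mathbf0)=0$, $\alpha\ge6^{-h}$, and

$$\|\mathcal NQ^1-\mathcal NQ^0\|\le2^h\big(\tfrac12e^{-D'/3}\big)^h\le n^{-3}.$$

For $h=1$, the two bounds on the negative part of $\nu$ give $\alpha\ge1-\bar\omega$. $\square$

### Hiding an optimal cover

We now plant one useful block of columns among $G$ blocks that look alike under noise.

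**Theorem 2.** *Let $k\le n^{1/5}$ and $\Gamma\ge64/D^2$, and let $\alpha$ be as in Lemma 4. Let $G$ be an integer with $1\le G\le\Gamma n$ and $m:=s(G+1)\le\sqrt n$. For every algorithm that outputs at most $B\le sG$ columns, there is a $k$-coverable matrix on which the expected uncovered fraction is at least*

$$\frac{\alpha}{1+2\sqrt{G/\Gamma}}\Big(1-\frac B{sG}\Big)-n^{-1/3}.$$

*Proof.* Divide $m$ columns into blocks $I_0,I_1,\dots,I_G$ of size $s$, and leave all other columns empty. Take $\theta_r,b_r$ from Lemma 3, and put $\omega=\sum_r|b_r|\le\sqrt{G/\Gamma}$.

Choose $g\in\{1,\dots,G\}$ uniformly. Given $g$, generate $n'$ independent rows. Here $n'=n$, but we also allow $n'=n-m$ for later use. Rows are of two kinds.

- With probability $1/(1+2\omega)$, the row is *light*. Block $I_0$ has law $Q^0$, block $I_g$ has law $\sigma$, and all other blocks are zero.
- With probability $2|b_r|/(1+2\omega)$, the row is *heavy of level $r$*. Block $I_0$ has law $Q^1$. Block $I_g$ has law $\pi_0$ if $b_r>0$, and $\pi_{\theta_r}$ otherwise. Every other block has law $\bar\pi_{\theta_r}$.

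Given the kind and level, the blocks are independent. Block $I_g$ covers every light row and $I_0$ covers every heavy row, so the matrix is always $k$-coverable.

*The observations barely depend on $g$.* Replacing $Q^1$ by $Q^0$ changes the law of a noisy row by at most $n^{-3}$ in norm, and makes block $I_0$ independent of the rest. At level $r$, the law of block $I_g$ multiplied by $2|b_r|$ is

$$2|b_r|\bar\pi_{\theta_r}-b_r(\pi_{\theta_r}-\pi_0).$$

The joint law of blocks $I_1,\dots,I_G$ is therefore

$$\frac1{1+2\omega}\Big(\pi_0^{\otimes G}+\sum_r2|b_r|\bar\pi_{\theta_r}^{\otimes G}+\nu_g\Big),$$

where $\nu_g$ is the measure of Lemma 3 with its first block moved to position $g$. Only $\nu_g$ depends on $g$, and $\|\mathcal N\nu_g\|\le\sqrt n\cdot n^{-3}$. Summing over the rows, the law of the observations given $g$ is within total variation distance $1/n$ of one fixed distribution.

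Under that distribution, the output $S$ is independent of $g$, so $|S\cap I_g|$ averages at most $B/G$. Under the actual distribution, it follows that

$$\mathbb E|I_g\setminus S|\ge s\Big(1-\frac B{sG}-\frac1n\Big).$$

*Missed columns leave rows uncovered.* Call a row *hidden* if it is light and zero on $I_0$. This has probability $\zeta=\alpha/(1+2\omega)$. A hidden row lies in exactly one column. For $j\in I_g$, the number $X_j$ of hidden rows in column $j$ is binomial with mean $\zeta n'/s$. The number of uncovered hidden rows is

$$\sum_{j\in I_g\setminus S}X_j\ge\frac{\zeta n'}s|I_g\setminus S|-\sum_{j\in I_g}\Big|X_j-\frac{\zeta n'}s\Big|.$$

The last sum has expectation at most $\sqrt{ns}\le n^{0.6}$. Since $n'\ge n-\sqrt n$, the expected number of uncovered hidden rows is at least

$$\zeta n\Big(1-\frac B{sG}\Big)-2n^{0.6}. \tag{7}$$

Some matrix in the support attains at least this average. $\square$

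### The optimal sketch size

We first specialize Theorem 2 to small uncovered fractions.

**Lemma 5.** *If $\Gamma\ge64/D^2$, $\delta\le\alpha/12$ and $k\le\delta n^{1/5}$, then $B(1-\delta)\ge s\Gamma\alpha^2/(576\delta^2)$.*

*Proof.* Put $x=\Gamma\alpha^2/(144\delta^2)$. We must show that $B(1-\delta)\ge sx/4$. For $x<1$ this follows from (1).

Otherwise take $G=\lfloor x\rfloor$. Then $G\le\Gamma n$ and $m\le(k/\delta)^2\le\sqrt n$. Furthermore,

$$1+2\sqrt{G/\Gamma}\le\frac\alpha{12\delta}+\frac\alpha{6\delta}=\frac\alpha{4\delta}.$$

By Theorem 2, a budget of at most $sG/2$ leaves an expected fraction at least $2\delta-n^{-1/3}>\delta$ uncovered. Finally, $sG/2\ge sx/4$. $\square$

Fix an absolute constant $C_0\ge1$ such that $\kappa\ge C_0$ implies $\Gamma\ge4$. The following theorem is our main result.

**Theorem 3.** *Let $1/\beta\le k\le(1-\beta)n^{1/5}$, and suppose that $\beta\le0.99$ or $\kappa\ge C_0$. Then, with absolute implied constants,*

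$$B(\beta)=\Theta\Big(\beta k+\frac{\kappa k\beta^3}{(1-\beta)^2}\Big).$$

*Algorithm 1 attains the upper bound in polynomial time.*

*Proof.* Write $\delta=1-\beta$.

For the upper bound, let $c_1\le1$ be the constant in Theorem 1(b), and note that $\Lambda\ge n/2$. If $\beta\le c_1/2$, put $\beta'=2\beta/c_1$ and

$$B=\lceil k\max\{\beta',\kappa\beta'^3\}\rceil\le k^2.$$

Theorem 1(b) gives expected coverage at least $\beta n$, and $B$ has the required order because $\beta k\ge1$. If $\beta>c_1/2$, use Theorem 1(c). Its term $k/\delta$ is $O(\beta k)$ when $\beta\le0.99$, and is at most $\kappa k/\delta^2$ when $\kappa\ge C_0$.

For the lower bound, (1) supplies the first term. If $\beta>0.99$, then $\Gamma\ge4$ and $\alpha\ge1/2$, so Lemma 5 supplies the second.

Now let $\beta\le0.99$. If $\beta^2\Gamma<100$, the second term is $O(\beta k)$ and we are done. Otherwise take $G=\lfloor\beta^2\Gamma/100\rfloor$. Then $\Gamma\ge100$ and $m\le k^2$, so Theorem 2 applies with $\alpha\ge1-\Gamma^{-1/2}$. For a budget $B\le\beta sG/2$, it bounds the expected covered fraction on some instance by

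$$\Gamma^{-1/2}+2\sqrt{G/\Gamma}+\frac B{sG}+n^{-1/3}\le0.8\beta+n^{-1/3}<\beta.$$

The last step uses $\beta\ge1/k\ge n^{-1/5}$. Hence $B(\beta)>\beta sG/2\ge\beta^3s\Gamma/400$. $\square$

**Corollary 1.** *Let $k\le n^{1/5}/2$. On every matrix, Algorithm 1 selects at most $k$ columns with expected coverage at least $\rho\,(\mathrm{OPT}_k-n^{0.94})$, where, depending on the choice of $T$,*

$$\rho=c\min\{1,\kappa^{-1/3}\}\qquad\text{or}\qquad\rho=\frac{1-1/e}{1+C(\sqrt\kappa+1/\ln n)}.$$

*No algorithm that selects $k$ columns has expected coverage above $C\kappa^{-1/3}n$ on all $k$-coverable matrices.*

*Proof.* The guarantees are parts (b) and (a) of Theorem 1 with $B=k$. For the converse, set $\beta=C_1\kappa^{-1/3}$ with $C_1$ a large constant. If $\beta>1/2$, the claim is trivial with $C=2C_1$. Otherwise Theorem 3 applies, since $\kappa\le k$ gives $\beta k\ge1$, and it yields $B(\beta)>k$. $\square$

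### Rare cells under weak noise

It remains to treat $\kappa\le C_0$ with $\beta$ close to one.

**Theorem 4.** *Let $\kappa\le C_0$, $\delta\le1/2$ and $k\le\delta n^{1/5}$.*

*(a) If $\ln(1/\delta)\le c\min\{\kappa^{-1/2},\ln n\}$, then $B(1-\delta)\le k$.*

*(b) If $\ln(1/\delta)\le c\min\{\kappa^{-1/3},\ln n\}$, then Algorithm 1 achieves expected coverage at least $(1-\delta)n$ on $k$-coverable matrices with $\lceil k\ln(4/\delta)\rceil$ columns.*

*(c) If $\ln(1/\delta)\ge C\kappa^{-1/2}$, then $B(1-\delta)\ge e^{-C/\sqrt\kappa}\,k/\delta^2\ge k/\delta$.*

*Proof.* Take $T=k$ in (a) and $T=\lceil k\ln(4/\delta)\rceil$ in (b). For small enough $c$, inequality (2) gives $M\ln(4/\delta)\le1/324$ in both cases. Hence $W\le\delta/4$ by Lemma 1. Also $kn^{0.74}\le\delta n/4$ and $1/n\le\delta/4$. Part (b) now follows from Theorem 1(a).

For (a), estimate $\Phi(S)$ for every $k$-set $S$ by summing the estimated gains of its columns in increasing order, and output a maximizer. On the event of Lemma 2, every estimate has error at most $kn^{0.74}/2$. The output therefore satisfies $\Phi(S)\ge n-kn^{0.74}$, and (4) gives the claim.

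For (c), we have $\ln(1/\delta)\le\ln n$, so $\kappa\ge C^2/\ln^2n$. For large $C$ this implies $\Gamma\ge64/D^2$. Since $\Gamma=\Theta(\kappa)$ and $\kappa\le C_0$, Lemma 4 shows that there is an absolute constant $C_2$ with

$$\alpha/12\ge e^{-C_2/\sqrt\kappa}\qquad\text{and}\qquad s\Gamma\alpha^2/576\ge ke^{-C_2/\sqrt\kappa}.$$

Take $C\ge C_2$ and apply Lemma 5. $\square$

### From set systems to spheres

**Theorem 5.** *Consider the metric version.*

*(a) The upper bounds in Theorems 1, 3 and 4 and Corollary 1 hold in every metric, at radius $L$.*

*(b) The lower bounds in Theorems 2–4 and Corollary 1 hold for general metrics even if a cell counts as covered at any distance less than $2L$ from the sketch. They hold for Euclidean spaces of unrestricted dimension with $\sqrt2L$ in place of $2L$.*

*(c) The lower bounds for general metrics also hold, with $p=e^{-1/v}/4$, if each distance is instead observed with an independent centered Gaussian error of variance $vL^2$.*

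*(d) On a $k$-coverable instance, $B$ independent uniformly sampled cells leave an expected fraction at most $k/(B+1)$ uncovered at radius $2L$. In Euclidean space, for any $\varepsilon>0$, they leave at most $(1+2/\varepsilon)k/(B+1)$ uncovered at radius $\sqrt{2+\varepsilon}\,L$.*

*Proof.* (a) The upper bounds use the noise only through Lemma 2, whose proof covers the metric version.

(b) Inequality (1) holds for $k$ distant clusters of nearly equal size. It therefore suffices to transfer Theorem 2. Use its construction with $n'=n-m$ rows, and set $L=1$. Create a point $x_i$ for each row and a point $y_j$ for each of the $m$ columns.

For general metrics, put all pairs of column points at distance $1$, and put $x_i,y_j$ at distance $1$ when $A_{ij}=1$. All other distances are $2$.

For Euclidean space, take orthonormal vectors $e_j,f_i$, and let $n_i=\sum_jA_{ij}\ge1$. Define

$$y_j=\frac{e_j}{\sqrt2},\qquad x_i=\frac1{n_i}\sum_jA_{ij}y_j+\sqrt{\frac12+\frac1{2n_i}}\;f_i.$$

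For $j\ne j'$ and $i\ne i'$, direct calculation gives

$$\|y_j-y_{j'}\|_2=1,\qquad\|x_i-y_j\|_2^2=1+\frac{1-A_{ij}}{n_i},\qquad\|x_i-x_{i'}\|_2>1.$$

If row $i$ is hidden and lies in column $j$, then $x_i=y_j+f_i$. The vector $f_i$ is orthogonal to all other points, and every point other than $y_j$ is at distance at least $1$ from $y_j$. So every point other than $x_i$ and $y_j$ is at distance at least $\sqrt2$ from $x_i$. In the general metric, the corresponding distance is $2$.

In both constructions, the column points of $I_0\cup I_g$ cover all points at radius $1$. The neighborhood relation on row–row and column–column pairs is fixed, so observing those pairs reveals nothing. Even at the enlarged radius, a hidden row point is covered only by its own column point or by itself. Selected row points thus reduce (7) by at most $B\le\sqrt n$, which the error term in Theorem 2 absorbs.

(c) In the general metric above, only the row–column distances vary, and each is $1$ or $2$. Their Gaussian observations have $\chi^2=e^{1/v}-1$, so (6) holds.

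(d) Draw $B+1$ cells, and call a draw isolated if no other draw lies within the stated radius. By symmetry, the expected uncovered fraction is the expected number of isolated draws divided by $B+1$.

At radius $2L$, each of the $k$ optimal spheres contains at most one isolated draw. In Euclidean space we use the classical simplex packing argument (Rankin, 1955). The squared distances among $N$ points in a ball of radius $L$ sum to at most $N^2L^2$. If each exceeds $(2+\varepsilon)L^2$, then $(N-1)(2+\varepsilon)\le2N$, so $N\le1+2/\varepsilon$. $\square$
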